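\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{sentence}{Sentence}
\newcommand{\I}{\mathbf I}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\begin{document}
\title{Generalized Bruhat decomposition by circuits of matrix multiplication size
and polylogarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generalized Bruhat decomposition in polylogarithmic depth}
\institute{}
\maketitle

\begin{abstract}
Let $\beta>2$ be the exponent of a bilinear algorithm for matrix multiplication over a
field $F$. We prove that the $LEU$ and generalized Bruhat decompositions of all
$n\times n$ matrices over $F$, singular or not, are computed by a deterministic circuit of
size $O(n^\beta)$ and depth $O(\log^c n)$, where $c$ depends only on $\beta$. The gates are
the field operations, with $0^{-1}=0$, and there is no branching. Over formally real fields
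the circuits are explicit and $c=5$. Over a general field they are nonuniform: they contain
constants which, chosen at random once, are correct for all inputs simultaneously with
probability at least $1/2$.
\end{abstract}

\section{Introduction}

Every matrix $A$ over a field satisfies an identity $LAU=E$, in which $L$ is lower
triangular, $U$ is upper triangular, both are nonsingular, and $E$ is a permutation matrix
with some of its ones erased. This is the $LEU$ decomposition. It displays the rank of each
leading submatrix of $A$. It also yields Grigoriev's generalized Bruhat decomposition
\cite{Gr}, a product of two upper triangular matrices with a permutation between them.

Suppose that matrices of order $n$ are multiplied in $O(n^\beta)$ operations, $\beta>2$.
Malaschonok \cite{Ma} computed the $LEU$ decomposition in $O(n^\beta)$ operations by a
pivot-free recursion intended for parallel machines. Three of its four recursive calls are
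consecutive, so its depth, or parallel time, is of order $n^{\log_23}$. Dumas, Pernet and
Sultan \cite{DPS13,DPS17} identified $E$ with the rank profile matrix and obtained the bound
$O(mnr^{\beta-2})$ for $m\times n$ matrices of rank $r$. On a generic matrix their pivots
are also found one after another. Evtushevskaya-Konovalova and Tiskin \cite{ET} gave an
algorithm for $p\ll n$ processors with cubic work and $O(p^\alpha)$ synchronizations,
$1/2\le\alpha\le2/3$.

Polylogarithmic depth has long been available at a higher cost. It was reached by Csanky
\cite{Cs} and Berkowitz \cite{Be} for the characteristic polynomial, by Ibarra, Moran and
Rosier \cite{IMR} for the rank of real matrices, and by Mulmuley \cite{Mu} for the rank over
any field. The size of these circuits exceeds $n^\beta$ by a power of $n$. Kaltofen and Pan
\cite{KP1,KP2}, for linear systems and the rank, and Eberly \cite{Eb}, for independent
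subsets and $PLU$ factorization, reduced the excess to logarithmic factors by randomization.
Their random choices succeed with high probability for each fixed input, and are not
guaranteed to serve all inputs at once.

Recently Villard \cite{Vi} computed the characteristic polynomial in $O(n^\beta)$ operations
without divisions, leaving the depth aside. This does not give the rank: the characteristic
polynomial does not distinguish a nilpotent matrix from zero. A short fixed list of
preconditioners does not help, as we show at the end of Section 2.

In this paper we keep the size $O(n^\beta)$ of \cite{Ma} and lower the depth to
$O(\log^cn)$, $c=c(\beta)$, for all matrices over any field (Theorem 2). The circuits are
deterministic and have no branching. They are explicit over formally real fields, such as
$\mathbb Q$ and $\mathbb R$. Over other fields they are nonuniform: we prove that suitable
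constants exist and can be drawn at random once for all inputs, but give no efficient
deterministic way to find them. If an upper bound $r$ on the rank is given, the size for
$m\times n$ matrices is $O(mnr^{\beta-2})$, as in \cite{DPS13} (Theorem 3). We know of no
earlier deterministic circuits, uniform or not, of size $n^{\beta+o(1)}$ and polylogarithmic
depth even for the rank over $\mathbb F_2$.

The method rests on the fact that Villard's algorithm produces a determinant in two
variables, with about $n^2/2$ coefficients. We use these coefficients to detect rank. A
preconditioner hides most of the rank from them only on a set of quadratic codimension, and
this makes a few preconditioners sufficient for all matrices.

Several ingredients are known. The algorithm in Sentence 1 is Villard's, in a variant with a
nilpotent homotopy and Newton iteration that was communicated to him by Giesbrecht
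\cite[Section 1]{Vi}. We write it out because we need its depth. Over $\mathbb C$,
Sentence 3 is due to Charbonnel and Moreau \cite{CM,Mo}. We need it in every
characteristic, and prove it by a deformation argument of the kind used for the global
nilpotent cone \cite{La,CL}. The counting in Sentence 4 follows Heintz and Schnorr
\cite{HS}.

\section{Preliminaries}

Throughout, $F$ is a field, $\I$ is an identity matrix, and $e_i$ is its $i$-th column.
Logarithms in cost bounds are taken to be at least $1$. A \emph{truncated permutation} is a
$0/1$ matrix $E$ with at most one nonzero entry in each row and column. As in \cite{Ma}, put
$\overline I_E=\I-EE^T$ and $\overline J_E=\I-E^TE$. A \emph{generalized inverse} of $A$ is
any matrix $A^-$ with $AA^-A=A$.

\begin{definition}
An $LEU$ decomposition of $A$ is an identity $LAU=E$, where $L$ is nonsingular lower
triangular, $U$ is upper unitriangular, $E$ is a truncated permutation, and
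\[
L\overline I_E=\overline I_E,\qquad \overline J_EU=\overline J_E .
\]
We also require $e_i^TL=e_i^T$ whenever $e_i^TA=0$, and $Ue_j=e_j$ whenever $Ae_j=0$.
\end{definition}

This is the normalization of \cite{Ma}. Multiplication by $L$ and $U$ preserves the ranks of
leading submatrices. So $E$ is determined by $A$: the number of ones in each leading
submatrix of $E$ is the rank of the same submatrix of $A$. We write $E=E_A$.

\begin{definition}
A circuit over $F$ is an acyclic graph of inputs, constants from $F$, binary gates
$+,-,\times$, and unary gates $a\mapsto a^\dagger$, where $0^\dagger=0$ and
$a^\dagger=a^{-1}$ for $a\ne0$. Its size is the number of gates and its depth is the length
of a longest path. It is division-free if it has no gate $\dagger$.
\end{definition}

The gate $\dagger$ plays the role of the $1\times1$ case of the recursion in \cite{Ma}. The
element $aa^\dagger\in\{0,1\}$ tests whether $a\neq0$, and Boolean operations on $\{0,1\}$
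are polynomials. Thus a circuit can count and compare in binary. It chooses among several
matrices by adding them with coefficients $0$ and $1$.

We fix $\beta\in(2,3]$ and a bilinear algorithm over $F$ which multiplies matrices of some
order $n_0\ge2$ with at most $n_0^\beta$ multiplications. Every $\beta\le 3$ above the
exponent of matrix multiplication over $F$ is admissible. By recursion, matrices of order
$n$ over any commutative $F$-algebra are multiplied in size $O(n^\beta)$ and depth
$O(\log n)$, with a single layer of nonscalar multiplications. Implied constants depend only
on $\beta$ and on this algorithm. We use three published results.

\begin{enumerate}
\item[(A)] Polynomials of degree at most $d$ over any ring are multiplied by a division-free
circuit of size $O(d\log d\log\log d)$ and depth $O(\log d)$ \cite{CK}. By Kronecker
substitution, $m\times m$ matrices of bivariate polynomials of degree $O(d)$ are therefore
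multiplied in size $O(m^\beta d^2\log^2d)$ and depth $O(\log md)$.
\item[(B)] If a division-free circuit computes a polynomial, then all its first partial
derivatives are computed with size and depth larger by constant factors \cite{BS,KS}.
\item[(C)] Over an algebraically closed field, let the degree of an affine variety be the
sum of the degrees of its irreducible components. The zero set of $N$ polynomials of degree
at most $d$ has degree at most $d^N$, and passing to the closure of a linear projection does
not increase the degree \cite{He}. A variety $V$ in $M$-space has at most
$\deg V\cdot|\Omega|^{\dim V}$ points in $\Omega^M$, for any finite set $\Omega$ \cite{HS}.
\end{enumerate}

Let $k$ be a power of two, and let $S$ be the shift matrix of order $k$: $Se_i=e_{i+1}$ for
$i<k$ and $Se_k=0$. For a matrix $B$ of order $k$ put
\begin{equation}\label{chi}
\chi_B(\sigma,\pi)=\det(\I-\sigma S-\pi B)
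=1+\sum_{b=1}^k\sum_{a=0}^{k-b}c_{a,b}(B)\,\sigma^a\pi^b,
\qquad \delta(B)=\deg_\pi\chi_B .
\end{equation}
The coefficient $c_{a,b}$ is a form of degree $b$ in the entries of $B$.

\begin{sentence}
All coefficients of $\chi_B$ are computed by a division-free circuit of size $O(k^\beta)$
and depth $O(\log^3k)$.
\end{sentence}

\begin{proof}
Let $R$ be the ring of polynomials in the entries of $B$, and let $C=S+tB$. It is enough to
compute $\det(\I-xC)=\chi_B(x,xt)$. For $k=md$ put
\[
P=(e_1,e_{d+1},\dots,e_{k-d+1}),\qquad Q=(e_d,e_{2d},\dots,e_k),\qquad h_i=Q^TC^iP .
\]
The matrix $h_i$ has order $m$ and degree at most $i$ in $t$. We pass through the levels
$m=k,k/2,\dots,1$. Level $m$ receives $h_0,\dots,h_{2d-1}$; for $m=k$ these are $\I$ and $C$.

\emph{One level.} Consider the block Toeplitz matrix $T=(h_{d-1+i-j})_{0\le i,j<d}$. At $t=0$
we have $h_{d-1}=\I$ and $h_i=0$ for the other $i\le2d-2$. Hence $T\equiv\I\pmod t$.
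Moreover $T=K_1K_2$, where $K_1$ has block rows $Q^T,Q^TC,\dots,Q^TC^{d-1}$ and
$K_2=(C^{d-1}P,\dots,CP,P)$. So $T,K_1,K_2$ are invertible over $R[[t]]$. Define
$D_1,\dots,D_d$ by
\begin{equation}\label{sys}
T\begin{pmatrix}D_1\\ \vdots\\ D_d\end{pmatrix}
=-\begin{pmatrix}h_d\\ \vdots\\ h_{2d-1}\end{pmatrix}.
\end{equation}
Cancelling $K_1$ gives $C^dP+\sum_jC^{d-j}PD_j=0$. Consequently, for $H=\sum_ih_ix^i$ and
$D=\I+\sum_jD_jx^j$, the product $HD$ has degree less than $d$ in $x$, and
\begin{equation}\label{ext}
H=(HD\bmod x^d)\prod_{i\ge0}\bigl(\I+(\I-D)^{2^i}\bigr).
\end{equation}
We solve (\ref{sys}) modulo $t^{4d}$ and evaluate (\ref{ext}) modulo $x^{4d}$ and $t^{4d}$.
By the degree bound this gives $h_0,\dots,h_{4d-1}$ exactly. Their even rows and odd columns
are the input of level $m/2$. At level $1$ the matrix $K_2^{-1}CK_2$ is a companion matrix,
so $D=\det(\I-xC)$. This polynomial has degree at most $k$ in $t$ and is thus known exactly.

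\emph{Solution of (\ref{sys}).} We apply Newton iteration to displacement generators
(cf.\ \cite{Pan}). Let $\varepsilon_0,\dots,\varepsilon_{d-1}$ be the block columns of $\I$,
and let $Z$ be the block shift, $Z\varepsilon_j=\varepsilon_{j+1}$, $Z\varepsilon_{d-1}=0$.
The matrix $ZT-TZ$ vanishes outside its first block row and last block column. So
$ZT-TZ=\Phi\Psi$, where $\Phi$ has $2m$ columns and both factors are read off the $h_i$. Put
$W=T^{-1}$, $f=W\varepsilon_0$, $g=W\Phi$ and $\psi=\Psi W$. Then $WZ-ZW=g\psi$, and by
induction
\begin{equation}\label{gen}
W\varepsilon_j=Z^jf+\sum_{i<j}Z^{j-1-i}g\,\psi\varepsilon_i .
\end{equation}
Hence the product of $W$ with a block row or a block column takes three convolutions of
block sequences. The product with $T$ takes one.

Suppose that $f,g,\psi$ are known modulo $t^p$. Then (\ref{gen}) defines a matrix
$\widetilde W\equiv W\pmod{t^p}$, and the new values
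\[
f+\widetilde W(\varepsilon_0-Tf),\qquad g+\widetilde W(\Phi-Tg),\qquad
\psi+(\Psi-\psi T)\widetilde W
\]
are correct modulo $t^{2p}$. Indeed, each error is multiplied by $\I-\widetilde WT$ or by
$\I-T\widetilde W$. Starting from $W\equiv\I\pmod t$, we reach $t^{4d}$ in $O(\log d)$ steps.

\emph{Cost.} A level consists of $O(\log d)$ products of the kind described in (A). The total
size is $\sum_dO((k/d)^\beta d^2\log^3d)$ over the powers of two $d\le k$, which is
$O(k^\beta)$ because $\beta>2$. The depth is $O(\log^3k)$. \qed
\end{proof}

If $\rank N^2=\rank N$, then $N=\diag(J,0)$ in a suitable basis, with $J$ nonsingular. The
\emph{group inverse} $N^\#$ is $\diag(J^{-1},0)$ in the same basis.

\begin{sentence}
A circuit of size $O(k^\beta)$ and depth $O(\log^3k)$ computes $N^\#$ for all $N$ of order
$k$ with $\rank N^2=\rank N$.
\end{sentence}

\begin{proof}
Write $\det(\I-\pi N)=\sum_jc_j\pi^j$. Its degree is $b=\rank N$. The transposed gradient of
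this determinant with respect to $N$ is $-\pi\adj(\I-\pi N)$, which in the basis above is
\[
-\pi\diag\bigl(\adj(\I-\pi J),\ \det(\I-\pi J)\,\I\bigr).
\]
For $b\ge1$ its coefficient of $\pi^b$ is $\diag(c_bJ^{-1},-c_{b-1}\I)$. Apply Sentence 1 and
(B) to $\sum_{j\ge1}w_jc_j$, where the $w_j$ are new inputs. Then feed in $w_b=c_b^{-1}$ and
$w_j=0$ for $j\neq b$; these values are found from the $c_j$ by zero tests. The resulting
transposed gradient $N_1$ satisfies $N_1NN_1=N^\#$. This also holds for $b=0$. \qed
\end{proof}

\begin{sentence}
Over an algebraically closed field $\overline F$ of any characteristic, the variety
$\mathcal Z_k=\{B:\delta(B)\le k/2\}$ has codimension at least $k^2/8$.
\end{sentence}

\begin{proof}
Put $\nu=k(k-1)/2$. We first show that $\mathcal N=\{B:\chi_B=1\}$ has dimension at most
$\nu$. Take an irreducible component of $\mathcal N$, with function field $\Lambda$ and
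generic point $B\in\Lambda^{k\times k}$. Since $\overline F$ is perfect, the dimension of the
component equals the dimension over $\Lambda$ of the space of $\overline F$-derivations of
$\Lambda$. We embed this space into a space of dimension $\nu$.

\emph{A vector bundle.} We work on the projective line over $\Lambda$, with coordinate $t$.
Let $\mathfrak g$ be the trivial bundle of $k\times k$ matrices. The matrix $C=S+tB$ is a
section of $\mathfrak g(1)$. It is nilpotent because $\chi_B=1$, and $C^{k-1}\ne0$ because
$S^{k-1}\ne0$. So $C$ is a single Jordan block over $\Lambda(t)$, and the spaces $\ker C^i$
extend to a complete flag of subbundles of $\mathcal O^k$. Let
$\mathfrak b\subset\mathfrak g$ be the subbundle of matrices preserving this flag, and let
$\mathfrak n\subset\mathfrak b$ consist of those which map each member into the preceding
one. Then $C$ is a section of $\mathfrak n(1)$ and $[\mathfrak b,C]\subset\mathfrak n(1)$.
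Let $\mathcal K$ be the kernel of
\[
\mathfrak g(1)\oplus\mathfrak g/\mathfrak b\longrightarrow(\mathfrak g/\mathfrak n)(1),
\qquad (u,\overline\xi)\longmapsto u-[\xi,C].
\]
There is an exact sequence $0\to\mathfrak n(1)\to\mathcal K\to\mathfrak g/\mathfrak b\to0$.
The bundles $\mathfrak n$ and $\mathfrak g/\mathfrak b$ have rank $\nu$ and are dual under
the trace form. Hence $\mathcal K$ has rank $2\nu$ and degree $\nu$.

Each constant matrix $\xi$ gives a global section $([\xi,C],\overline\xi)$ of $\mathcal K$.
The centralizer of $C$ over $\Lambda(t)$ has dimension $k$. So these sections span a space of
dimension at least $k^2-k=2\nu$ over $\Lambda(t)$, which is the whole generic fibre.
Therefore, in the splitting $\mathcal K=\bigoplus_i\mathcal O(a_i)$ all $a_i$ are
nonnegative. The global sections vanishing at $t=0$ thus form a space of dimension
$\sum_ia_i=\nu$.

\emph{The embedding.} Extend a derivation $\partial$ to $\Lambda(t)$ by $\partial t=0$. Call
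$g\in GL_k(\Lambda(t))$ adapted if its first $i$ columns span $\ker C^i$ for every $i$, and
put $\xi=(\partial g)g^{-1}$. Any other adapted matrix is $gv$ with $v$ upper triangular, and
it changes $\xi$ by $g(\partial v)v^{-1}g^{-1}\in\mathfrak b$. So the class $\overline\xi$
does not depend on $g$. We make three observations.

\begin{enumerate}
\item The rings $\Lambda[t]$ and $\Lambda[t^{-1}]$ are principal ideal domains stable under
$\partial$. An adapted $g$ can be chosen invertible over either of them. Hence
$\overline\xi$ is a global section of $\mathfrak g/\mathfrak b$.
\item An adapted $g$ can also be chosen so that $g^{-1}Cg=S^T$. Differentiating gives
$t\,\partial B=\partial C=[\xi,C]$. Hence $(t\,\partial B,\overline\xi)$ is a global section
of $\mathcal K$.
\item At $t=0$ the $i$-th member of the flag is annihilated by $S^i$, so it equals
$\ker S^i$. For an adapted $g\in GL_k(\Lambda[t])$ we therefore have $g(0)=g_0v$, where $g_0$
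is a permutation matrix and $v$ is upper triangular. Then
$\xi(0)=g_0(\partial v)v^{-1}g_0^{-1}$ preserves the flag. Hence the section vanishes at
$t=0$.
\end{enumerate}

The map $\partial\mapsto(t\,\partial B,\overline\xi)$ is $\Lambda$-linear. It is injective
because the entries of $B$ generate $\Lambda$. This proves $\dim\mathcal N\le\nu$.

\emph{Passage to $\mathcal Z_k$.} The variety $\mathcal N$ is defined by all $k(k+1)/2$ forms
$c_{a,b}$ in (\ref{chi}), and $\mathcal Z_k$ by those with $b>k/2$. The number $N$ of the
latter is $1$ for $k=1$ and $k(k+2)/8$ for even $k$. Every component of $\mathcal Z_k$ is a
cone, so the remaining forms cut from it a nonempty subset of $\mathcal N$, of codimension at
most $k(k+1)/2-N$ in that component. Thus
$\dim\mathcal Z_k\le\nu+k(k+1)/2-N=k^2-N$. \qed
\end{proof}

\begin{definition}
Let $n$ be a power of two, $X\in F^{72n\times n}$ and $Y\in F^{n\times72n}$. For each power
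of two $k\le n$, cut $X$ into $72n/k$ strips $X_{k,j}$ of $k$ rows, and $Y$ into strips
$Y_{k,j}$ of $k$ columns. The pair $(X,Y)$ is universal for order $n$ if for every nonzero
$A\in\overline F^{\,n\times n}$ there are $k$ and $j$ with
\[
\delta(X_{k,j}AY_{k,j})>\tfrac18\rank A .
\]
\end{definition}

\begin{sentence}
Let $q\ge1$, and let $\Omega\subset F$ be a finite set with $|\Omega|\ge q(4n)^{72}$. If the
entries of $X$ and $Y$ are independent and uniform in $\Omega$, then $(X,Y)$ is universal
with probability at least $1-nq^{-n}$.
\end{sentence}

\begin{proof}
We work over $\overline F$. Fix $r\in\{1,\dots,n\}$, and let $k$ be the largest power of two
with $2k-1\le r$. Then $r<4k$. For a matrix $A$ of rank $r$ it therefore suffices to have
$X_jAY_j\notin\mathcal Z_k$ for some $j$, where we omit the index $k$.

Fix such an $A$ and one index $j$. The matrices $Y_j$ with $\rank AY_j=k-s$ form a set of
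codimension $s(r-k+s)\ge sk$. For each of them, $X_j\mapsto X_jAY_j$ is a linear map onto a
space of dimension $k^2-sk$. By Sentence 3 the preimage of $\mathcal Z_k$ under this map has
codimension at least $k^2/8-sk$. Adding the two codimensions, we see that the pairs
$(X_j,Y_j)$ with $X_jAY_j\in\mathcal Z_k$ have codimension at least $k^2/8$. Different $j$
involve disjoint variables. So the pairs $(X,Y)$ for which this happens for all $j$ have
codimension at least
\[
\frac{72n}{k}\cdot\frac{k^2}{8}=9nk
\]
in the space of all pairs, whose dimension is $M=144n^2$.

Now let $A=A_1A_2$ vary, with factors of shapes $n\times r$ and $r\times n$. The conditions
$X_jA_1A_2Y_j\in\mathcal Z_k$ for all $j$ are at most $72nk$ equations of degree at most $4k$
in $(A_1,A_2,X,Y)$. Let $\mathcal W$ be the union of those components of their zero set which
meet the open set $\rank A_1A_2=r$. By (C) and the bound on the fibres,
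\[
\deg\mathcal W\le(4k)^{72nk},\qquad \dim\mathcal W\le2nr+M-9nk\le M-nk .
\]
The closure of the projection of $\mathcal W$ to the space of pairs obeys the same bounds,
and it contains every pair that fails for some matrix of rank $r$. By (C) it contains a
fraction at most $((4k)^{72}/|\Omega|)^{nk}\le q^{-n}$ of $\Omega^M$. Summing over $r$
finishes the proof. \qed
\end{proof}

\paragraph{Examples.}
For even $k$ the matrix $B=S^T$ has $\det(\I-\pi B)=1$, whereas
$\chi_B=\sum_b\binom{k-b}{b}(-\sigma\pi)^b$ and $\delta(B)=k/2$. The matrix $B=S$ has the
same rank and $\delta(B)=0$, so the preconditioners $X,Y$ cannot be omitted.

Neither can the variable $\sigma$. Take fewer than $n/4$ pairs $X_j,Y_j$ of square matrices
of even order $n$. Nilpotency of all $X_jAY_j$ amounts to fewer than $n^2/4$ homogeneous
equations in $A$. Their zero set over $\overline F$ has dimension above $3n^2/4$, and so
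contains a matrix of rank above $n/2$.

\section{Algorithm of generalized inversion}

Padding with zeros reduces the generalized inversion of any matrix to that of a square
matrix whose order is a power of two.

\begin{theorem}
For every field $F$ and every power of two $n$ there is a circuit of size $O(n^\beta)$ and
depth $O(\log^{6+10/(\beta-2)}n)$ which computes a generalized inverse of every
$A\in F^{n\times n}$. It is explicit apart from one universal pair over $F$ or a finite
extension of $F$, and a random choice of this pair fails with probability at most $1/(4n)$.
If $F$ is formally real, there is an explicit circuit of size $O(n^\beta)$ and depth
$O(\log^3n)$.
\end{theorem}

\begin{proof}
We use Wedderburn's rank reduction $A'=A-AGA$. For any $G$ we have $A'=A(\I-GA)=(\I-AG)A$.
Hence a generalized inverse of $A'$ gives one of $A$:
\begin{equation}\label{back}
A^-=G+(\I-GA)\,(A')^-\,(\I-AG).
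\end{equation}
If $GAG=G$, then the kernel of $A'$ contains both the kernel of $A$ and the image of $G$, and
these two spaces meet in zero. In that case
\begin{equation}\label{drop}
\rank A'\le\rank A-\rank G .
\end{equation}

\emph{1. One reduction.} Let $A$ have order $s$, a power of two. Suppose that the field has
at least $s$ elements and that a universal pair for order $s$ is given. Compute $XA$, then
all matrices $B=X_{k,j}AY_{k,j}$, and then their polynomials $\chi_B$ by Sentence 1. The
leading coefficient of $\chi_B$ with respect to $\pi$ is a nonzero polynomial in $\sigma$ of
degree less than $k$. Among $k$ fixed elements of the field take the first one,
$\sigma_{k,j}$, at which it does not vanish, and compute $(\I-\sigma_{k,j}S)^{-1}X_{k,j}$.
Apart from $XA$, each pair $(k,j)$ costs $O((s/k)k^\beta)$. The total size so far is
\[
O(s^\beta)+\sum_kO(s^2k^{\beta-2})=O(s^\beta).
\]

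Choose the first pair $(k,j)$ with the largest value $\delta$ of $\delta(B)$. Let $X'$ and
$Y'$ be the matrices $(\I-\sigma_{k,j}S)^{-1}X_{k,j}$ and $Y_{k,j}$, padded with zeros to
order $s$. Put
\begin{equation}\label{outer}
M=X'AY',\qquad N=M^s,\qquad G=Y'N^\#M^{s-1}X' .
\end{equation}
Since $\det(\I-\sigma S)=1$, the polynomial $\det(\I-\pi M)=\chi_B(\sigma_{k,j},\pi)$ has
degree $\delta$. So $M$ is similar to the direct sum of a nonsingular matrix of order
$\delta$ and a nilpotent matrix. Hence $\rank N=\rank N^2=\delta$, and Sentence 2 applies. We
have
\[
GAG=Y'N^\#NN^\#M^{s-1}X'=G,\qquad X'AGAY'=MN^\#N .
\]
The last matrix has rank $\delta$, so $\rank G\ge\delta$. By universality and (\ref{drop}),
$\rank A'\le\frac78\rank A$. Including the powers in (\ref{outer}), the reduction has size
$O(s^\beta\log s)$ and depth $O(\log^3s)$.

After a fixed number $O(\log s)$ of reductions the matrix is zero, and (\ref{back}) leads back
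to $A^-$. This gives a circuit of size $O(s^\beta\log^2s)$ and depth $O(\log^4s)$.

\emph{2. The constants.} Let $s\le n$. If $|F|\ge(4n)^{73}$, put $F'=F$. Otherwise let $F'$
be an extension of $F$ with $(4n)^{73}\le|F'|<(4n)^{146}$. Apply Sentence 4 to $F'$, with
order $s$ and $q=4n$. A random pair fails with probability at most $s(4n)^{-s}\le1/(4n)$. In
particular a universal pair exists, and Step 1 can be run over $F'$.

If $F'\ne F$, represent its elements in a basis $1,\theta,\theta^2,\dots$ of length
$O(\log n)$. The element $a^\dagger=a^{|F'|-2}$ takes $O(\log n)$ multiplications. So each
gate over $F'$ is simulated over $F$ in size $O(\log^3n)$ and depth $O(\log^2n)$. If $A$ is
over $F$ and $AGA=A$ with $G=\sum_iG_i\theta^i$, then $AG_0A=A$. Over every field we thus
obtain a circuit for order $s$ of size $O(s^\beta\log^5n)$ and depth $O(\log^6n)$.

\emph{3. Removal of the logarithms from the size.} Cut $A$ into four equal blocks and visit
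them in the order $(1,1),(1,2),(2,1),(2,2)$. At the block $(i,j)$ of the current matrix,
compute $A_{ij}^-$ recursively. Let $G$ have this matrix in position $(j,i)$ and zeros
elsewhere, and replace $A$ by $A-AGA$. This subtracts $A_{uj}A_{ij}^-A_{iv}$ from the block
$(u,v)$, so the block $(i,j)$ becomes zero. A block $(u,v)$ visited earlier stays zero,
because either $u<i$ and $A_{uj}=0$, or $u=i$ and $A_{iv}=0$. After four steps the matrix is
zero, and (\ref{back}) gives $A^-$. We have used four recursive calls and $O(1)$ products.

Let $\ell$ be the least nonnegative integer with $2^{\ell(\beta-2)}\ge\log^5n$. If
$2^\ell\ge n$, continue the recursion down to order $1$, where $a^-=a^\dagger$. Otherwise stop
at order $s=n/2^\ell$ and use Step 2, with the same universal pair in all calls. The products
have total size $\sum_iO(4^i(n/2^i)^\beta)=O(n^\beta)$. The terminal calls have total size
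$n^2$ in the first case and $O(4^\ell s^\beta\log^5n)=O(n^\beta)$ in the second. The depth is
\[
O(4^\ell\log^6n)=O(\log^{6+10/(\beta-2)}n).
\]

\emph{4. Formally real fields.} Here $v^Tv=0$ implies $v=0$. As in \cite{IMR}, take $N=A^TA$.
Then $\ker N^2=\ker N=\ker A$. The matrix $\I-N^\#N$ projects onto this kernel, so
$AN^\#N=A$. Hence $A^-=N^\#A^T$, and Sentence 2 gives the circuit. \qed
\end{proof}

\section{Parallel algorithm of $LEU$ decomposition}

The \emph{profile rows} of a matrix $M$ are those which are not linear combinations of the
preceding rows. Their positions depend only on the left kernel of $M$. A \emph{selector} of
$M$ is a matrix $\Pi=(e_{i_1},e_{i_2},\dots,0,\dots,0)$, where $i_1<i_2<\cdots$ are these
positions. Given the positions, a selector with at most $n$ rows and columns is built by
binary prefix sums in size $O(n^2\log n)$ and depth $O(\log^2n)$. We need two properties.

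\begin{enumerate}
\item[(i)] $E_M=\Pi E_{\Pi^TM}$. Indeed, the first $i$ rows of $M$ span the same space as the
profile rows among them, and this remains true after deleting columns.
\item[(ii)] Let $R=R_0\Pi^T$ satisfy $RM=M$. Then row $i$ of $R$ is the unique expression of
row $i$ of $M$ through the profile rows. So $R$ is lower triangular. Its row $i$ is $e_i^T$
if $i$ is a profile position, and $R_{ii}=0$ otherwise.
\end{enumerate}

\begin{theorem}
For every field $F$ and every $n$ there is a circuit of size $O(n^\beta)$ and depth
$O(\log^cn)$, $c=8+10/(\beta-2)$, which computes an $LEU$ decomposition and a generalized
Bruhat decomposition of every $A\in F^{n\times n}$. It is explicit apart from universal
pairs. If these are chosen at random, then with probability at least $1/2$ the circuit is
correct for all $A$. If $F$ is formally real, there is an explicit circuit with $c=5$.
\end{theorem}

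\begin{proof}
We pad $A$ with zeros so that $n$ is a power of two; the leading submatrices of the resulting
$L,E,U$ decompose the original matrix. We use one circuit of Theorem 1 for each order $2^i$.
The probability that any of them is wrong is at most $\sum_i2^{-i-2}\le1/2$. Let
$\Delta\ge\log^3 n$ bound their depths. Each of the following three recursions makes two
\emph{independent} calls of half the order.

\emph{1. Profile rows.} Let $M_1,M_2$ be the upper and lower halves of a square matrix $M$, and
put $M_2'=M_2(\I-M_1^-M_1)$. The map $v\mapsto v(\I-M_1^-M_1)$ has the row space of $M_1$ as
its kernel. So the profile positions of $M$ are those of $M_1$ followed by those of $M_2'$.
Any matrix $N$ has the same left kernel as $NN^-$. We may therefore recurse on the square
matrices $M_1M_1^-$ and $M_2'(M_2')^-$. Order $1$ is a zero test. The size satisfies
$t(n)=2t(n/2)+O(n^\beta)$, so it is $O(n^\beta)$. The depth is $O(\Delta\log n)$.

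\emph{2. The matrix $E$.} Write $A=(A_1,A_2)$ with $n/2$ columns in each part. By Step 1
find a selector $\Pi_1$ of $A_1$ with $n/2$ columns, and put
\[
R=A_1(\Pi_1^TA_1)^-\Pi_1^T,\qquad A_2'=(\I-R)A_2,\qquad I_1=\Pi_1\Pi_1^T .
\]
The matrices $A_1$ and $\Pi_1^TA_1$ have the same row space, so $RA_1=A_1$. By (ii), the
matrix $\I-R+I_1$ is lower unitriangular and $I_1A_2'=0$. Also
\[
(\I-R+I_1)A=(I_1A_1,\ I_1A_2+A_2').
\]
The rows of $I_1A_1$ in the profile positions are independent, and its other rows are zero.
Hence the rank of the leading $i\times(n/2+j)$ submatrix of $A$ is the rank of the first $i$
rows of $A_1$ plus the rank of the leading $i\times j$ submatrix of $A_2'$. Thus
$E_A=(E_{A_1},E_{A_2'})$. Find a selector $\Pi_2$ of $A_2'$ with $n/2$ columns. By (i),
\begin{equation}
E_A=\bigl(\Pi_1E_{\Pi_1^TA_1},\ \Pi_2E_{\Pi_2^TA_2'}\bigr).
\end{equation}
Both recursive arguments are square of order $n/2$, and $E_a=aa^\dagger$ for order $1$. The
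size is $O(n^\beta)$ and the depth is $O(\Delta\log^2n)$.

\emph{3. The matrices $L$ and $U$.} We first define them by a sequential elimination, which
the circuit will not perform. Treat the rows of $A$ from top to bottom. From the current row
subtract a combination of the earlier nonzero rows so as to clear their pivot columns. If
the result is nonzero, its leftmost nonzero entry is a new pivot; scale the row to make this
entry $1$. Clearing is always possible: by induction, the earlier nonzero rows restricted to
their pivot columns, taken in order of appearance, form an upper unitriangular matrix.

The result is $LA$ with $L$ nonsingular and lower triangular. Let $E$ mark the pivots. Rows
that become zero are neither scaled nor used later, so $L\overline I_E=\overline I_E$. Zero
rows of $A$ are not changed at all. Put
\begin{equation}\label{MW}
M=AE^T+\overline I_E,\qquad W=E^TLA+\overline J_E,\qquad U=W^{-1}.
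\end{equation}
Since pivots are leftmost, $W$ is upper unitriangular. We have $EW=LA$, so $LAU=E$. Moreover
$\overline J_EW=\overline J_E$, and $We_j=e_j$ if $Ae_j=0$; the same then holds for $U$.
Hence $(L,E,U)$ is an $LEU$ decomposition, and $E=E_A$ is the matrix found in Step 2.

By the clearing rule, $LM=LAE^T+\overline I_E$ is upper unitriangular. Therefore all leading
principal minors of $M$ are nonzero, and $L$ is the only lower triangular matrix
$\mathcal L(M)$ whose product with $M$ is upper unitriangular. In terms of four equal blocks,
\[
\mathcal L(M)=\begin{pmatrix}L_1&0\\-L_2M_{21}M_{11}^{-1}&\ L_2\end{pmatrix},\qquad
\begin{array}{l}L_1=\mathcal L(M_{11}),\\[2pt]
L_2=\mathcal L(M_{22}-M_{21}M_{11}^{-1}M_{12}),\end{array}
\]
and $\mathcal L(a)=a^{-1}$ for order $1$. We compute $M_{11}^{-1}$ by Theorem 1, so the two
calls are independent. Then (\ref{MW}) and one more inversion give $U$. The size is
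$O(n^\beta)$ and the depth is $O(\Delta\log n)$.

\emph{4. The Bruhat form.} Let $\mathcal E$ reverse the order of the coordinates, and let
$(L,E,U)$ be an $LEU$ decomposition of $\mathcal EA$. Let $\overline E$ match the zero rows of
$E$ with its zero columns in increasing order; it is built by prefix sums. By
\cite[Sentence 2]{Ma}, $A=V_1wV_2$ with upper triangular $V_1,V_2$ and a permutation $w$,
namely
\[
V_1=\mathcal E(L^{-1}-\overline I_E)\mathcal E,\qquad w=\mathcal E(E+\overline E),\qquad
V_2=U^{-1}-\overline J_E .
\]

In total the size is $O(n^\beta)$ and the depth is $O(\Delta\log^2n)$. Theorem 1 gives the
stated values of $c$. \qed
\end{proof}

By Definition 1, only the columns of $L$ indexed by the nonzero rows of $E$, and the rows of
$U$ indexed by its nonzero columns, can differ from those of $\I$. In the next theorem $L$ and
$U$ are given by these columns and rows.

\begin{theorem}
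Let $1\le r\le\min(m,n)$. For every field $F$ there is a circuit of size $O(mnr^{\beta-2})$
and depth $O(\log^cmn)$ which computes an $LEU$ decomposition of every $A\in F^{m\times n}$
of rank at most $r$. The exponent $c$ and the choice of constants are as in Theorem 2.
\end{theorem}

\begin{proof}
Increasing $m,n,r$ by constant factors, we assume that they are powers of two and that
$2r\le m,n$.

The profile rows of a $2r\times n$ matrix are found in size $O(nr^{\beta-1})$. Cut it into
square blocks. Along a binary tree, replace each pair $N=(N_1,N_2)$ of blocks by the single
block $NN^-$. This preserves the left kernel. Then apply Step 1 of Theorem 2.

Now cut $A$ into $m/r$ strips of $r$ rows, and place them at the leaves of a binary tree. At
each inner node, stack the matrices of the two children, find a $2r\times r$ selector, and
pass on the selected $r\times n$ matrix. Only rows that depend on earlier rows are ever
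discarded, so the root holds the profile rows of $A$. Multiplying the $r\times r$ halves of
the selectors from the root down to the leaves gives an $m\times r$ selector $\Pi$ of $A$.
The size is $O((m/r)nr^{\beta-1})$ and the depth is $O(\Delta\log^2mn)$. In the same way we
find an $n\times r$ selector $\Sigma$ of $A^T$.

Put $A_0=\Pi^TA\Sigma$, and compute $A_0^-$ and an $LEU$ decomposition $(L_0,E_0,U_0)$ of
$A_0$. Let $G=\Sigma A_0^-\Pi^T$. There are matrices $C_1,C_2$ with
$A=C_1\Pi^TA=A\Sigma C_2$, and therefore $AGA=C_1A_0A_0^-A_0C_2=A$. Define
\[
L=\I-AG+\Pi L_0\Pi^T,\qquad U=\I-GA+\Sigma U_0\Sigma^T,\qquad E=\Pi E_0\Sigma^T .
\]
Then $LAU=\Pi L_0A_0U_0\Sigma^T=E$. By (ii), applied to $AG$ and to $(GA)^T$, the matrix $L$
is nonsingular lower triangular and $U$ is upper unitriangular. As $\rank E=\rank A$, the
nonzero rows and columns of $E$ are exactly those selected by $\Pi$ and $\Sigma$. Outside
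these positions the columns of $L$ and the rows of $U$ are those of $\I$. The formulas also
show that a zero row of $A$ gives a unit row of $L$, and a zero column a unit column of $U$.
The outputs $L\Pi$, $\Sigma^TU$ and $E$ take $O(1)$ rectangular products, each of size
$O(mnr^{\beta-2})$. \qed
\end{proof}

\section{Conclusion}

For every admissible $\beta>2$, the $LEU$ and generalized Bruhat decompositions over an
arbitrary field have deterministic, in general nonuniform, circuits of size $O(n^\beta)$ and
polylogarithmic depth. The same follows for the rank and the rank profiles, which are read
off $E$. Over a fixed finite field these are Boolean circuits of the same order of size and
depth. Over infinite fields we have counted field operations only. The constants and the
exponent $c$ have not been optimized, and we make no claim of practical speed.

The only nonexplicit part of the construction is the universal pair, and formally real
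fields do not need it. An efficient deterministic construction of such pairs remains open.

\end{document}
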